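# MAXIMIZATION OF A CONVEX QUADRATIC FUNCTION OVER POLYTOPES OF BOUNDED ASYMMETRY: A SHARP THRESHOLD FOR QUASI-NP-HARDNESS OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

H. Konno [14] used the special structure of a convex quadratic function to obtain deep cuts for its maximization over a polytope. His algorithm seeks a certificate that the best known solution is optimal up to a prescribed tolerance. Stronger cuts have since been obtained from semidefinite programming [19]. However, the exact problem is NP-hard [5], and so is its approximation within any constant factor [6]. The question that remains is which tolerance can be reached in polynomial time, and which feature of the constraints determines it.

For a centrally symmetric polytope with $n$ inequalities, Nemirovski, Roos and Terlaky [18] obtained the ratio $(2+o(1))\ln n$. The best hardness result known to us in this case is a factor $(\ln n)^{\beta}$ for some constant $\beta>0$, due to Varadarajan, Venkatesh, Ye and Zhang [20]. For the related problem of maximizing a quadratic form with zero diagonal over $\{-1,1\}^n$, the ratio $O(\ln n)$ is attainable ([8], [15], [18]). There the hardness factor has risen from $(\ln n)^\beta$ in [2] to $(\ln n)^{1/6-o(1)}$ in [13] and $(\ln n)^{1-o(1)}$ in [17]. All these logarithmic lower bounds assume that NP has no quasi-polynomial algorithms.

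In this paper we determine the thresholds of both problems, including the leading constants. Our lower bounds use the hypothesis of Feige's theorem on set cover [9]:

$$\mathrm{NP}\not\subseteq \mathrm{DTIME}\big(N^{O(\log\log N)}\big). \tag{H}$$

For lower bounds against randomized algorithms, replace DTIME by BPTIME.

Fix a rational $\sigma\ge1$, and consider polytopes with $n$ inequalities and Minkowski asymmetry at most $\sigma$. The main result has two parts.

* A convex quadratic function can be maximized within the ratio $(2+o(1))\,\sigma\ln n$ in randomized polynomial time. Values are measured from the minimum over the polytope.
* Under (H), no polynomial algorithm attains the ratio $(2-\varepsilon)\,\sigma\ln n$, for any fixed $\varepsilon>0$.

Under (H) it also follows that the threshold for the width of $N$ points is $\sqrt{2\ln N}$. With a sharper analysis of the standard relaxation, we show that the threshold for the optimal value of a Boolean quadratic program with zero diagonal and $N$ variables is $\ln N$.

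The lower bound follows the plan of Guruswami, Raghavendra, Saket and Wu [11] (see also [7]). Consistency of labels is imposed by linear equations, and vectors with many small entries are recognized by their Gaussian behavior. That plan gives optimal constant factors. To reach a factor of order $\ln n$, the system of equations must be much smaller. The new step is an entropy inequality for products of subspaces (Lemma 3.2), which makes a product with $O(\log\log n)$ factors sufficient. The only hardness result we use is the basic PCP theorem.

Section 2 contains the algorithm, Section 3 the lower bound, and Section 4 the further thresholds.

## 2. Asymmetry and an Associated Semidefinite Program

The problem under study is

$$\max\ f(x)=c^tx+\tfrac12x^tQx\quad\text{over}\quad X=\{x\in R^n\mid Ax=b,\ x\ge0\}. \tag{2.1}$$

The data are rational, $Q$ is symmetric positive semidefinite, and $X$ is nonempty and bounded. A polytope given by $n$ inequalities and any number of equations takes this form when its slacks are used as variables. Write $f^*$ and $f_*$ for the maximum and minimum of $f$ on $X$.

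**Definition 2.1.** A point $x\in X$ is *$\rho$-approximate* if $f^*-f_*\le\rho\,(f(x)-f_*)$.

When $f_*=0$ this is the usual approximation ratio. It then corresponds to the relative tolerance $\rho-1$ in [14].

**Definition 2.2.** The *asymmetry* $\sigma(X)$ is the least $\sigma\ge1$ for which some $x^o\in X$ satisfies

$$x^o-(x-x^o)/\sigma\in X\quad\text{for all }x\in X.$$

Thus $\sigma(X)=1$ exactly when $X$ is centrally symmetric. The displayed condition is equivalent to

$$x_j\le(1+\sigma)x^o_j\quad\text{for all }x\in X\text{ and all }j. \tag{2.2}$$

Both $\sigma(X)$ and $x^o$ can therefore be found by linear programming (cf. [4]). Compute $u_j=\max_X x_j$, maximize $\lambda\le 1/2$ subject to $x^o\in X$ and $x^o\ge\lambda u$, and put $\sigma=1/\lambda-1$.

We associate with (2.1) the program

$$\begin{aligned}U=\max\ &c^t\bar x+\tfrac12\operatorname{tr}(QZ)\\ \text{s.t. }&A\bar x=b,\quad AZ=b\bar x^t,\quad Z\succeq\bar x\bar x^t,\\ &Z_{jj}\le(1+\sigma)x^o_j\bar x_j,\quad j=1,\dots,n.\end{aligned} \tag{2.3}$$

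By (2.2), the pair $(x,xx^t)$ is feasible for every $x\in X$, so $U\ge f^*$. Assume $n\ge3$, and put $\eta=1/\ln n$ and $\tau^2=2\ln(12n/\eta^2)$.

**Rounding Algorithm**

*Step 1.* Compute $\sigma=\sigma(X)$, $x^o$, and an optimal pair $(\bar x,Z)$ of (2.3). Factor $W=Z-\bar x\bar x^t$ as $RR^t$.

*Step 2.* Put $\hat x=\dfrac{(\sigma+1)x^o+(\sigma-1)\bar x}{2\sigma}$.

*Step 3.* Draw a vector $s$ of independent uniform signs. Put $\xi=Rs$ and $x^\pm=\hat x\pm\xi/(\tau\sqrt\sigma)$.

*Step 4.* Perform Step 3 independently $\lceil 12/\eta^2\rceil$ times. Return the best feasible point among $\bar x$ and the points generated.

**Theorem 2.1.** *With probability at least $3/4$, the algorithm returns $x\in X$ such that*

$$U-f_*\le\rho\,(f(x)-f_*),\qquad \rho=1+\frac{\sigma\tau^2}{1-\eta}=(2+o(1))\,\sigma\ln n .$$

*In particular, $x$ is then $\rho$-approximate. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\sigma$.*

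*Proof.* The constraints give $\bar x_j^2\le Z_{jj}\le(1+\sigma)x_j^o\bar x_j$. Hence $\bar x_j\ge0$, and $\alpha_j=(1+\sigma)x^o_j-\bar x_j\ge0$. It follows that $\bar x,\hat x\in X$ and $W_{jj}\le\alpha_j\bar x_j$. The inequality of the arithmetic and geometric means yields

$$\hat x_j=\frac{\alpha_j+\sigma\bar x_j}{2\sigma}\ge\sqrt{\frac{\alpha_j\bar x_j}{\sigma}}\ge\sqrt{\frac{W_{jj}}{\sigma}}. \tag{2.4}$$

Since $AW=0$, we have $AR=0$ and $Ax^\pm=b$. By (2.4), both $x^+$ and $x^-$ are feasible if $|\xi_j|\le\tau\sqrt{W_{jj}}$ for every $j$. By Hoeffding's inequality this fails with probability at most $2ne^{-\tau^2/2}=\eta^2/6$.

Let $S=R^tQR\succeq0$. The variable $\xi^tQ\xi=s^tSs$ has mean $\operatorname{tr}S=\operatorname{tr}(QW)$. Its second moment is at most $(\operatorname{tr}S)^2+2\operatorname{tr}(S^2)\le3(\operatorname{tr}S)^2$. By the Paley–Zygmund inequality, it is at least $(1-\eta)\operatorname{tr}(QW)$ with probability at least $\eta^2/3$.

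Thus, with probability at least $\eta^2/6$, one trial gives two feasible points with

$$\max\{f(x^+),f(x^-)\}\ge f(\hat x)+\frac{\xi^tQ\xi}{2\sigma\tau^2}\ge f_*+\frac{1-\eta}{\sigma\tau^2}\cdot\tfrac12\operatorname{tr}(QW).$$

Some trial succeeds with probability at least $1-e^{-2}$. The assertion now follows from

$$U-f_*=(f(\bar x)-f_*)+\tfrac12\operatorname{tr}(QW).\qquad ||$$

The algorithm can be run in polynomial time in rational arithmetic. Delete the variables that vanish on $X$. Then (2.3) is bounded, and it has the relative interior point $\bar x=x^o$, $W=\lambda\Pi$, where $\Pi$ is the orthogonal projector onto $\ker A$ and $\lambda>0$ is small. So a feasible rational pair with exponentially small error in the objective can be computed [10]. Obtain $R$ from a rational $LDL^t$ factorization, rounding the square roots of the pivots down, and round $\tau\sqrt\sigma$ up. This preserves $AR=0$ and (2.4), and changes only the term $o(1)$.

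For $\sigma=1$ the algorithm is essentially that of [18]. Applying [18] to a symmetric polytope inscribed in $X$ would lose a factor of order $\sigma^2$. The shift of the center in Step 2 reduces this loss to $\sigma$.

## 3. Construction of Hard Instances

By a *formula* we mean a conjunction of $M\ge2$ clauses, each a disjunction of literals on three distinct variables. It is *$\delta$-unsatisfiable* if every assignment violates at least $\delta M$ clauses. We use the following form of the PCP theorem ([3]; see also [9]).

**PCP Theorem.** *There is a constant $\delta\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from $\delta$-unsatisfiable formulas.*

Fix this $\delta$ and put $\gamma=\delta/30000$. We write $[M]=\{1,\dots,M\}$, and $H$ denotes Shannon entropy with natural logarithms.

Number the seven satisfying assignments of each clause by $\alpha\in[7]$. Let $V$ be the linear space of real arrays $z(i,\alpha)$, $i\in[M]$, $\alpha\in[7]$, with the following two properties.

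(a) The sum $\sum_\alpha z(i,\alpha)$ has the same value for all clauses $i$.

(b) For each variable $v$ and each $\beta\in\{0,1\}$, the sum of $z(i,\alpha)$ over the assignments $\alpha$ that give $v$ the value $\beta$ is the same for all clauses $i$ containing $v$.

The entries of $z$ may have either sign. This is necessary, because a symmetric polytope in $V$ contains $-z$ along with $z$.

**Lemma 3.1.** *Let the formula be $\delta$-unsatisfiable and let $0\ne z\in V$. Draw $(i,\alpha)$ with probability proportional to $z(i,\alpha)^4$. Then $H(\alpha\mid i)\ge\gamma$.*

*Proof.* For each $i$, choose $\alpha_i$ maximizing $|z(i,\alpha)|$, and put

$$m_i=|z(i,\alpha_i)|,\qquad r_i=\sum_{\alpha\ne\alpha_i}|z(i,\alpha)|,\qquad e_i=\sum_{\alpha\ne\alpha_i}z(i,\alpha)^4 .$$

Hölder's inequality gives $r_i^4\le216\,e_i$. Let $s$ be the common sum in (a). Then

$$\big|\,m_i-|s|\,\big|\le r_i\quad\text{for all }i. \tag{3.1}$$

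Let $z_v(\beta)$ be the common sum in (b). Give each variable $v$ a value $\beta$ that maximizes $|z_v(\beta)|$. Suppose $m_i>r_i$. If $v$ occurs in clause $i$ and $\alpha_i$ gives it the value $\beta$, then

$$|z_v(\beta)|-|z_v(1-\beta)|\ge m_i-r_i>0 .$$

So our assignment agrees with $\alpha_i$ and satisfies clause $i$.

Consequently at least $\delta M$ clauses have $m_i\le r_i$. For these clauses (3.1) gives $|s|\le2r_i$, whence $\delta Ms^4\le16\sum_ir_i^4$. Using (3.1) again,

$$\sum_im_i^4\le8\Big(Ms^4+\sum_ir_i^4\Big)\le\frac{136}{\delta}\sum_ir_i^4\le\frac{29376}{\delta}\sum_ie_i .$$

Therefore

$$\Pr[\alpha\ne\alpha_i]=\frac{\sum_ie_i}{\sum_i(e_i+m_i^4)}\ge\gamma .$$

A distribution whose largest probability is $p$ has entropy at least $-\ln p\ge1-p$. Averaging over $i$ gives $H(\alpha\mid i)\ge\Pr[\alpha\ne\alpha_i]$. $\quad||$

Next consider arrays indexed by $T$ pairs $(i_1,\alpha_1),\dots,(i_T,\alpha_T)$. Let $V_T=V^{\otimes T}$. Explicitly, $z\in V_T$ if fixing any $T-1$ of the pairs always leaves an array in $V$. For $I=(i_1,\dots,i_T)\in[M]^T$, let $z_I\in R^{7^T}$ be the block of entries with these clause indices.

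For $T=2$ this is the space spanned by the products $z_1z_2^t$, as in a bilinear program. Equations that alter one coordinate of a long tuple also occur in Khot's smooth label cover [12].

**Lemma 3.2.** *If the formula is $\delta$-unsatisfiable, then every $z\in V_T$ satisfies*

$$\sum_I\|z_I\|_4^4\le e^{-\gamma T}\sum_I\|z_I\|_2^4 . \tag{3.2}$$

*If it is satisfiable, then there is $z\in V_T$ all of whose blocks are unit coordinate vectors.*

*Proof.* For the second assertion, take a satisfying assignment. Let $z^1(i,\alpha)=1$ if $\alpha$ is its restriction to clause $i$, and let $z^1(i,\alpha)=0$ otherwise. Then $z^1\in V$, and its $T$-th tensor power has the required blocks.

For the first assertion, assume $z\ne0$. Draw $(I,\alpha_1,\dots,\alpha_T)$ with probability proportional to the fourth power of the corresponding entry. Condition on all pairs except the $\ell$-th. The remaining pair is then distributed according to the fourth powers of a nonzero element of $V$. Lemma 3.1 gives

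$$H\big(\alpha_\ell\mid I,(\alpha_j)_{j\ne\ell}\big)\ge\gamma .$$

By the chain rule, and since conditioning does not increase entropy,

$$H(\alpha_1,\dots,\alpha_T\mid I)\ge\gamma T. \tag{3.3}$$

For any probability vector $p$, Jensen's inequality gives

$$H(p)=2\sum_{p_a>0} p_a\ln p_a^{-1/2}\le2\ln\sum_a\sqrt{p_a}.$$

So the entropy of the labels for a given value of $I$ is at most $\ln(\|z_I\|_2^4/\|z_I\|_4^4)$. That value has probability $\|z_I\|_4^4/\sum_J\|z_J\|_4^4$. A second application of Jensen's inequality gives

$$H(\alpha_1,\dots,\alpha_T\mid I)\le\ln\frac{\sum_I\|z_I\|_2^4}{\sum_I\|z_I\|_4^4}.$$

Together with (3.3), this proves (3.2). $\quad||$

We now construct inequalities that admit every unit coordinate vector, but admit a vector with many small entries only if it is short. Hashing coordinates into groups with limited independence is a familiar device (see, e.g., [16]). Here we must also keep track of the leading constant.

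Write $\sigma=\sigma_1/\sigma_2\ge1$ with positive integers $\sigma_1,\sigma_2$, and put $\kappa=\sigma_1+\sigma_2$.

**Lemma 3.3.** *For each $\eta\in(0,1/2)$ there are integers $D,k\ge2$ and a number $\Delta>0$ with the following property. Let $\sigma$ and positive integers $L,G$ be given, and let $P$ be the least power of two with $P\ge\max\{L,\ G\kappa^D/\eta\}$. In time polynomial in $P^kD^G$ one can construct a list $\mathcal A$ of $P^kD^G$ vectors in $\{1,0,-\sigma\}^L$ such that*

$$\max_{a\in\mathcal A}a^tw\ge(1-\eta)^{3/2}\sqrt{2\sigma G\ln D} \tag{3.4}$$

*whenever $\|w\|_2=1$ and $\|w\|_\infty^2\le\Delta^2/(2\sigma G)$.*

*Proof.* The expected maximum of $D$ independent standard Gaussian variables is asymptotic to $\sqrt{2\ln D}$. Choose $D$ so that it is strictly greater than $(1-\eta)\sqrt{2\ln D}$.

We claim that $k$ and $\Delta$ can be chosen so that

$$E\max_{d\in[D]}Z_d\ge(1-\eta)\sqrt{2\ln D} \tag{3.5}$$

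for every finite sum $Z=\sum_lX_l$ of $k$-wise independent, centered random vectors in $R^D$ whose covariance matrices sum to the identity and whose coordinates are bounded by $\Delta$ in absolute value.

Suppose not, and take a counterexample for each $k\ge2$ with $\Delta=1/k$. The moments of $Z$ of order at most $k$ are the same as for fully independent summands. For such summands the joint cumulants add. By Hölder's inequality, a joint cumulant of order $r\ge3$ of the sum is bounded in absolute value by

$$C_r\sum_l\sum_dE|X_{l,d}|^r\le C_rD\Delta^{r-2},$$

where $C_r$ depends only on $r$. This tends to zero. Hence all moments of the counterexamples converge to those of the standard Gaussian vector, and so do their distributions. The maxima are uniformly integrable because $E\|Z\|_2^2=D$. Their expectations therefore converge as well, contradicting the choice of $D$. This proves the claim.

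Identify $[L]$ with a subset of the field with $P$ elements. For a uniformly random polynomial $h$ of degree less than $k$, the values $h(l)$ are uniform and $k$-wise independent. Fix a partial map from the field to $[G]\times[\kappa]^D$ under which every element has exactly $\lfloor P/(G\kappa^D)\rfloor$ preimages. Read $\sigma_1$ elements of $[\kappa]$ as the number $1$ and the other $\sigma_2$ as $-\sigma$.

In this way $h$ assigns to each $l$ either nothing, or a group $j(l)\in[G]$ and a vector $\zeta(l)\in\{1,-\sigma\}^D$. Each group has the same probability $\pi\ge(1-\eta)/G$. Given the group, the coordinates of $\zeta(l)$ are independent, with mean $0$ and variance $\sigma$.

For each $h$ and each $(d_1,\dots,d_G)\in[D]^G$, put into $\mathcal A$ the vector with entries

$$a_l=\zeta_{d_{j(l)}}(l),$$

where $a_l=0$ if nothing is assigned to $l$. For fixed $h$, the largest value of $a^tw$ among these vectors is

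$$\sum_{j=1}^G\max_dS_{j,d},\qquad\text{where } S_j=\sum_{l:\,j(l)=j}w_l\,\zeta(l).$$

The vector $S_j/\sqrt{\pi\sigma}$ satisfies the hypotheses of (3.5). Indeed, its covariance is the identity, and the coordinates of its summands are at most $\|w\|_\infty\sqrt{\sigma/\pi}\le\Delta$ in absolute value. So the mean over $h$ of the largest value is at least

$$G\sqrt{\pi\sigma}\,(1-\eta)\sqrt{2\ln D},$$

which implies (3.4). $\quad||$

**Theorem 3.4.** *For each $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Let a formula with $M$ clauses, a rational $\sigma\ge1$, and a positive integer*

$$G\ge K\ln M\,\ln(G\kappa) \tag{3.6}$$

*be given. In deterministic time $2^{O(G)}$ one can construct an instance of (2.1) with $\sigma(X)\le\sigma$ and $\ln n=\Theta(G)$, together with the value $f_*$, such that*

(i) *if the formula is satisfiable, then $f^*-f_*\ge1$;*

(ii) *if it is $\delta$-unsatisfiable, then $f^*-f_*<\dfrac1{(2-\varepsilon)\sigma\ln n}$.*

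*The implied constants depend only on $\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is rational. Put $\eta=\varepsilon/12$ and take $D,k,\Delta$ from Lemma 3.3. Choose a positive integer $T=O(\ln(G\kappa))$ such that

$$(1+1/\eta)\,e^{-\gamma T}\le\Big(\frac{\Delta^2}{2\sigma G}\Big)^2. \tag{3.7}$$

Construct $\mathcal A$ with $L=7^T$, and let $\mathcal A'$ consist of $\mathcal A$ and the $L$ unit coordinate vectors. Define

$$Y=\{z\in V_T\mid -\sigma\le a^tz_I\le1\ \text{ for all }I\in[M]^T,\ a\in\mathcal A'\}, \tag{3.8}$$

$$q(z)=M^{-T}\sum_I\|z_I\|_2^2 .$$

The polytope $Y$ is bounded. It contains $0$, and it contains $-z/\sigma$ whenever it contains $z$. So its asymmetry is at most $\sigma$, and $\min_Yq=0$.

The slacks of (3.8) determine $z$ affinely. Taking them as variables gives an instance of (2.1) in which $f$ differs from $q$ by a known constant. Its number of variables is

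$$n=2M^T(P^kD^G+7^T).$$

Put $\Lambda=G\ln D$. Since $\ln P=O(\ln(G\kappa))$, we have

$$\Lambda\le\ln n\le\Lambda+O(\ln M\,\ln(G\kappa))\le(1+\eta)\Lambda \tag{3.9}$$

if $K$ is large enough. The construction takes time polynomial in $n$.

If the formula is satisfiable, Lemma 3.2 provides $z\in V_T$ whose blocks are unit coordinate vectors. Then $a^tz_I\in\{1,0,-\sigma\}$ throughout, so $z\in Y$ and $q(z)=1$. This proves (i).

Now let the formula be $\delta$-unsatisfiable, and put

$$\theta=\frac1{2(1-\eta)^4\sigma\Lambda}.$$

Suppose that some $z\in Y$ has $q(z)\ge(1+\eta)\theta$. Let $\mathcal B=\{I:\|z_I\|_2^2\ge\theta\}$. Then $\sum_{I\in\mathcal B}\|z_I\|_2^2\ge\eta\theta M^T$, and hence

$$\sum_{I\in\mathcal B}\|z_I\|_2^4\ge\eta\theta^2M^T\ge\eta\sum_{I\notin\mathcal B}\|z_I\|_2^4 .$$

Combining this with (3.2),

$$\sum_{I\in\mathcal B}\|z_I\|_4^4\le(1+1/\eta)\,e^{-\gamma T}\sum_{I\in\mathcal B}\|z_I\|_2^4 .$$

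So for some $I\in\mathcal B$ the unit vector $w=z_I/\|z_I\|_2$ satisfies

$$\|w\|_\infty^4\le\|w\|_4^4\le(1+1/\eta)\,e^{-\gamma T}.$$

By (3.7), Lemma 3.3 applies to $w$. It gives $a\in\mathcal A$ with

$$a^tz_I\ge\sqrt\theta\,(1-\eta)^{3/2}\sqrt{2\sigma\Lambda}=(1-\eta)^{-1/2}>1,$$

contradicting $z\in Y$. Therefore $\max_Yq<(1+\eta)\theta$. Finally, by (3.9),

$$\frac1{(1+\eta)\theta}\ge\frac{(1-\eta)^4}{(1+\eta)^2}\,2\sigma\ln n\ge(1-6\eta)\,2\sigma\ln n=(2-\varepsilon)\,\sigma\ln n .$$

This proves (ii). $\quad||$

**Theorem 3.5.** *Assume (H). Fix a rational $\sigma\ge1$ and $\varepsilon\in(0,1)$. No polynomial algorithm finds a $(2-\varepsilon)\sigma\ln n$-approximate solution for all instances of (2.1) with $\sigma(X)\le\sigma$ and $n$ sufficiently large. Nor can one approximate $f^*-f_*$ within this factor.*

*Proof.* For fixed $\sigma$, condition (3.6) can be met with $G=\Theta(\ln M\ln\ln M)$. The instance of Theorem 3.4 then has size $M^{O(\log\log M)}$. An algorithm of either kind would distinguish cases (i) and (ii) in time $M^{O(\log\log M)}$. By the PCP theorem this contradicts (H). $\quad||$

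Theorem 3.4 also allows $\sigma$ to grow. For fixed $\beta\in(0,1)$, take $\sigma=2^{\lceil G^\beta\rceil}$ and a suitable $G=\Theta((\ln M)^{1/(1-\beta)})$. Then $\ln\sigma=\Theta((\ln n)^\beta)$. The factor $(2-\varepsilon)\sigma\ln n$ remains unattainable in this range, unless NP has quasi-polynomial algorithms.

## 4. Thresholds for the Width and for Quadratic Programs on a Cube

In this section we approximate optimal values. An algorithm has ratio $\rho$ if it returns a lower and an upper bound whose quotient is at most $\rho$. Throughout, $\varepsilon\in(0,1)$ is fixed and the instances are sufficiently large.

The *width* of a finite set in a Euclidean space is the least distance between two parallel hyperplanes that enclose it. The dimension is part of the input.

**Theorem 4.1.** *The width of $N$ rational points can be approximated in polynomial time within $(1+o(1))\sqrt{2\ln N}$. Under (H), the ratio $(1-\varepsilon)\sqrt{2\ln N}$ is unattainable in polynomial time, even for centrally symmetric sets.*

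*Proof.* We may assume that the points $p_i$ affinely span the space, since otherwise the width $\omega$ is zero. Then

$$4/\omega^2=\max\{\|y\|_2^2\mid -1\le p_i^ty-y_o\le1,\ i=1,\dots,N\}.$$

The feasible pairs $(y,y_o)$ form a symmetric polytope with $2N$ inequalities. By Theorem 2.1, the value of (2.3) determines $4/\omega^2$ within $(2+o(1))\ln N$.

For the lower bound take (3.8) with $\sigma=1$. If $V_T=\{0\}$, the formula is unsatisfiable. Otherwise choose a rational orthogonal basis of $V_T$. Scale it so that, in its coordinates $y$, the forms $q$ and $\|y\|_2^2$ agree within a factor $1+o(1)$. Then

$$Y=\{y:|p_i^ty|\le1,\ i=1,\dots,n/2\}$$

for certain rational $p_i$. The set of the at most $n$ points $\pm p_i$ has width $2/\max_Y\|y\|_2$. The assertion follows from Theorem 3.4, with $G$ as in the proof of Theorem 3.5. $\quad||$

**Theorem 4.2.** *Under (H), no polynomial algorithm approximates*

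(i) *$\max\{x^tBx\mid x\in[-1,1]^N\}$, for arbitrary symmetric $B$, within $(2-\varepsilon)\ln N$;*

(ii) *$\max\{y^tCy\mid y\in\{-1,1\}^N\}$, for symmetric $C$ with zero diagonal, within $(1-\varepsilon)\ln N$.*

*Proof.* Apply Theorem 3.4 with $\sigma=1$, with a small rational $\eta$ in place of $\varepsilon$, and with $G$ as in the proof of Theorem 3.5. Put $\nu=n/2$ and $\mu=1/((2-\eta)\ln n)\le1$.

The map $z\mapsto(a^tz_I)_{I,a}$ identifies $Y$ with $\mathcal L\cap[-1,1]^\nu$ for a rational subspace $\mathcal L$. Under this identification $0\le q(x)\le\|x\|_2^2$ on $\mathcal L$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$, and define $B$ by

$$x^tBx=q(\Pi x)-(1+1/\eta)\,\|x-\Pi x\|_2^2 .$$

In the satisfiable case, some $x\in\{0,\pm1\}^\nu$ has $x^tBx=1$. In the $\delta$-unsatisfiable case, let $x\in[-1,1]^\nu$ and $r=\|x-\Pi x\|_2$. Then $\|\Pi x\|_\infty\le1+r$, so

$$q(\Pi x)\le\mu(1+r)^2\le(1+\eta)\mu+(1+1/\eta)r^2 .$$

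Hence $x^tBx\le(1+\eta)\mu$. This proves (i).

For (ii), replace each $x_j$ by the mean of $J$ new variables in $\{-1,1\}$, where $J$ is an even integer of order $\nu\ln^2n$. The values $0$ and $\pm1$ remain attainable. Let $C$ be the matrix of the resulting form with its diagonal set to zero. Then

$$y^tCy=x^tBx-(\operatorname{tr}B)/J .$$

The eigenvalues of $B$ lie in $[-1-1/\eta,\,1]$, so $|\operatorname{tr}B|/J=o(\mu)$. The two cases are therefore separated by the factor

$$(1-o(1))\,\frac{2-\eta}{1+\eta}\,\ln n .$$

The new number of variables is $N=J\nu$, and $\ln N=(2+o(1))\ln n$. Taking $\eta$ small proves (ii). $\quad||$

Part (i) is sharp, since by [18] the standard semidefinite relaxation of that problem has ratio at most $2\ln(2N)$. We finish by showing that part (ii) is sharp as well. The order $\ln N$ of the relaxation gap is known ([1], [8]). We use the truncation of [8], with a finer estimate of its error.

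**Theorem 4.3.** *Let $C$ be a symmetric $N\times N$ matrix with zero diagonal, and put*

$$\Gamma=\max_{y\in\{-1,1\}^N}y^tCy,\qquad \bar\Gamma=\max_{\|v_i\|_2=1}\sum_{i,j}C_{ij}\,v_i^tv_j ,$$

*where $v_i\in R^N$. Then $\Gamma\le\bar\Gamma\le(1+o(1))\,\Gamma\ln N$, uniformly in $C$.*

*Proof.* The first inequality is clear. The form is affine in each variable and has mean zero on $\{-1,1\}^N$. Hence $\Gamma\ge0$ and

$$y^tCy\le\Gamma\,\|y\|_\infty^2\quad\text{for all }y\in R^N. \tag{4.1}$$

Take optimal vectors $v_i$. Each maximizes its inner product with $\sum_jC_{ij}v_j$. So $\sum_jC_{ij}v_j=\lambda_iv_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=\bar\Gamma$.

Fix $\eta>0$, and put $\tau^2=(1+\eta)\ln N$ and $p=e^{-\tau^2/2}$. Let $g$ be a standard Gaussian vector, and define

$$\xi_i=v_i^tg,\qquad e_i=\operatorname{sign}(\xi_i)\max\{|\xi_i|-\tau,\,0\}.$$

Then $(C\xi)_i=\lambda_i\xi_i$ and $\Pr[e_i\ne0]\le p$. By (4.1),

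$$\tau^2\Gamma\ge(\xi-e)^tC(\xi-e)=\sum_i\lambda_i(\xi_i^2-2\xi_ie_i)+e^tCe. \tag{4.2}$$

Let $s$ be the least odd integer with $s\ge Np\ln N$. Let $\chi$ be the indicator of the event that $e$ has at most $s$ nonzero entries and $\|\xi\|_\infty\le2\sqrt{\ln N}$. Markov's inequality and the Gaussian tail bound give $\Pr[\chi=0]\le1/\ln N+1/N$.

By the Cauchy–Schwarz inequality, $E[\chi\xi_i^2]\ge1-\sqrt{3\Pr[\chi=0]}$ and $E[\chi\xi_ie_i]\le\sqrt{3p}$. Multiplying (4.2) by $\chi$ and taking expectations, we get

$$\tau^2\Gamma\ge(1-o(1))\,\bar\Gamma+E[\chi\,e^tCe]. \tag{4.3}$$

To bound the last term, define a random vector $u$ as follows. If $\chi=0$, let $u=0$. Otherwise draw a uniformly random sequence of $s+1$ signs with sum zero, and multiply the nonzero entries of $e$ by distinct members of this sequence. The signs have mean zero and pairwise correlation $-1/s$. Since $C$ has zero diagonal,

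$$Eu=0,\qquad E[u^tCu]=-\frac1s\,E[\chi\,e^tCe].$$

Let $\tilde u$ be the sum of $J=\lceil1/p\rceil$ independent copies of $u$. The number $b_i$ of copies with nonzero $i$-th entry is binomial with mean at most $2$. So $\Pr[b_i\ge r]\le\exp(4-r)$, and a union bound gives $E\max_ib_i^2=O(\ln^2N)$. Also $\|\tilde u\|_\infty\le2\sqrt{\ln N}\,\max_ib_i$. By (4.1),

$$J\,E[u^tCu]=E[\tilde u^tC\tilde u]\le O(\ln^3N)\,\Gamma .$$

Since $s/J\le sp\le N^{-\eta}\ln N+2p$, we conclude that

$$-E[\chi\,e^tCe]\le sp\cdot O(\ln^3N)\,\Gamma=o(1)\,\Gamma .$$

Now (4.3) gives $\bar\Gamma\le(1+\eta+o(1))\,\Gamma\ln N$. As $\eta>0$ was arbitrary, the theorem follows. $\quad||$

Table 4.1 collects the thresholds. In each row the optimal value can be approximated in polynomial time within $1+o(1)$ times the stated ratio. Under (H), it cannot be approximated in polynomial time within $1-\varepsilon$ times that ratio.

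**Table 4.1**

| Problem | Threshold | Upper bound | Lower bound |
|---|---|---|---|
| $f^*-f_*$ in (2.1), with $\sigma(X)\le\sigma$ and $\sigma$ a fixed rational | $2\sigma\ln n$ | Theorem 2.1 | Theorem 3.5 |
| Width of $N$ points | $\sqrt{2\ln N}$ | [18], Theorem 4.1 | Theorem 4.1 |
| Quadratic form on $[-1,1]^N$ | $2\ln N$ | [18] | Theorem 4.2 (i) |
| Form with zero diagonal on $\{-1,1\}^N$ | $\ln N$ | Theorem 4.3 | Theorem 4.2 (ii) |

We have not proved these lower bounds under the weaker assumption $\mathrm P\ne\mathrm{NP}$. The reduction is superpolynomial because it uses all $M^T$ tuples of clauses, with $T$ of order $\log\log M$.
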